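# Lattice polygons and the circulant minors of circular clutters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguilera characterized the contractions of a circulant clutter that are again circulant. Bianchi, Nasini, Tolomei and Torres later gave a criterion for one prescribed circulant to be a contraction of a circular clutter. We determine exactly which families of circulant clutters occur as the set of all circulant contraction minors of a circular clutter. The answer is given by a lattice polygon. We also show that every minimal contraction of a circular clutter that retains a given nonempty family of circulant minors has the same number of elements, namely twice the area of the polygon of that family, and that it has no circulant minors other than those forced by convexity. The proofs encode circulant contractions as perfect matchings of a graph on the torus. The same encoding counts the vertices of the fractional set covering polyhedron of a circular clutter in polynomial time.

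*Keywords:* circular clutter, circulant minor, set covering polyhedron, directed cycle, lattice polygon.

## 1 Background and results

Let $\mathscr C$ be a clutter on a finite set $V$ of *elements*. Its set covering polyhedron is

$$P(\mathscr C)=\Big\{x\in\mathbb R^V:\ x\ge 0,\ \sum_{b\in A}x_b\ge 1\text{ for every member }A\text{ of }\mathscr C\Big\}.$$

The clutter is *circular* if $V=\mathbb Z_n$ and it has $m\ge1$ members, each a nonempty cyclic interval. The *circulant* clutter $\mathscr C_s^p$ consists of all cyclic intervals of size $p$ in $\mathbb Z_s$. We use this notation for *admissible* pairs of integers $(s,p)$, meaning that $1\le p<s$ or $s=p=1$.

For $X\subseteq V$ we write $\mathscr C[X]$ for the contraction $\mathscr C/(V\setminus X)$. Its members are the minimal sets of the form $A\cap X$ with $A\in\mathscr C$. Throughout, minor means contraction minor. We study the set

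$$\Sigma(\mathscr C)=\{(s,p)\text{ admissible}:\ \mathscr C[B]\cong\mathscr C_s^p\text{ for some }B\subseteq V\}.$$

In their classification of the ideal and minimally nonideal circulant clutters, Cornuéjols and Novick [6] produced circulant minors from directed cycles. Aguilera turned their construction into a characterization.

**Theorem 1.1 (theorem 1.8 in [1]; see also [2])** *Let $2\le k\le n-2$, and let $N\subset\mathbb Z_n$ satisfy $1\le |N|\le n-2$ and contain no member of $\mathscr C_n^k$. Then $\mathscr C_n^k/N$ is circulant if and only if $N$ is the node set of a family of disjoint directed cycles, with equally many arcs each, in the digraph with arcs $(i,i+k)$ and $(i,i+k+1)$.*

He also obtained arithmetic conditions for such cycles to exist. Combining these with a result of Argiroffo and Bianchi [3], he described the vertices of $P(\mathscr C_n^k)$.

The strongest extension known to us is due to Bianchi, Nasini, Tolomei and Torres [4, theorem 4.7]. They prove that a circular clutter has $\mathscr C_s^p$ as a minor exactly when an auxiliary digraph has a suitable family of disjoint cycles with no "bad arcs". Their criterion concerns one pair $(s,p)$ at a time. They also show that some contraction sets do not come from such a family.

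We first give a description that covers every contraction set and has no condition on bad arcs. We then use it to determine how different circulant minors of one clutter constrain each other.

Lift the members of a circular clutter to intervals of $\mathbb Z$. If $V$ itself is a member, fix any starting point for it. No lifted interval contains another, so they can be listed as $A_i=[l_i,r_i]$, $i\in\mathbb Z$, with $l_i$ and $r_i$ strictly increasing and $A_{i+m}=A_i+n$. For $b\in\mathbb Z$, define $\lambda(b)$ and $\rho(b)$ by

$$l_{\lambda(b)}\le b<l_{\lambda(b)+1},\qquad r_{\rho(b)}<b\le r_{\rho(b)+1}.$$

Then $\deg(b)=\lambda(b)-\rho(b)$ is the number of members containing $b$. Let $D(\mathscr C)$ be the digraph on $\mathbb Z_m$, possibly with loops and parallel arcs, that has

- a *forward* arc $(\rho(b),\lambda(b))$ of length $\deg(b)$ for each $b\in V$, which we identify with $b$;
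- a *backward* arc $(i,i-1)$ of length $-1$ for each $i\in\mathbb Z_m$.

For $B\subseteq V$ and an interval $I$ of integers, let $\beta_B(I)$ count the integers in $I$ whose residues lie in $B$.

**Theorem 1.2** *Let $\mathscr C$ be circular, let $(s,p)$ be admissible, and let $B\subseteq V$ have $s$ elements. The following are equivalent:*

*(a) $\mathscr C[B]\cong\mathscr C_s^p$.*

*(b) For all $i\in\mathbb Z$,*

$$\beta_B([l_i,r_i])\ge p\qquad\text{and}\qquad \beta_B([l_i,r_{i+1}])\le p+1.\tag{1}$$

*(c) $B$ is the set of forward arcs of a family of node-disjoint directed cycles of $D(\mathscr C)$ with total length $mp$.*

*The family in (c) is then unique. It consists of $d=\gcd(s,p)$ cycles, each with $s/d$ forward arcs and length $mp/d$.*

When $\mathscr C$ is itself circulant, the equivalence of (a) and (c) is corollary 4.8 of [4].

Our main results are the next two theorems. For a finite nonempty set $S$ of admissible pairs, define the polygon

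$$\Pi(S)=\operatorname{conv}\big(S\cup\{(0,0),(0,-1)\}\big),$$

and let $\overline S$ be the set of admissible pairs in $\Pi(S)$.

**Theorem 1.3** *Let $\mathscr C$ be circular and let $\emptyset\ne S\subseteq\Sigma(\mathscr C)$. If $X\subseteq V$ is inclusion-minimal subject to $S\subseteq\Sigma(\mathscr C[X])$, then*

$$\Sigma(\mathscr C[X])=\overline S\qquad\text{and}\qquad |X|=2\operatorname{area}\Pi(S).$$

Thus we may contract elements in any order, for as long as the minors in $S$ survive. The size of the final clutter and its set of circulant minors depend only on $S$.

**Theorem 1.4** *Let $S$ be a finite nonempty set of admissible pairs.*

*(a) There is a circular clutter $\mathscr C$ with $S\subseteq\Sigma(\mathscr C)$ if and only if*

$$\frac ps\le\frac{p'+1}{s'}\qquad\text{for all }(s,p),(s',p')\in S.\tag{2}$$

*(b) There is a circular clutter $\mathscr C$ with $S=\Sigma(\mathscr C)$ if and only if (2) holds and $S=\overline S$.*

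*In either case, when such a clutter exists, its least possible number of elements is $2\operatorname{area}\Pi(S)$.*

Aguilera's arithmetic condition is the case of a triangle. Applied to $\mathscr C_n^k$ and $S=\{(n,k)\}$, theorem 1.3 says that an admissible pair $(s,p)$ lies in $\Sigma(\mathscr C_n^k)$ exactly when

$$\frac{k(n-s)}n\le k-p\le\frac{(k+1)(n-s)}n .$$

This is equation (1) of [1], with common value $k-p$.

For a quadrilateral, take $S=\{(5,2),(7,2)\}$. Every circular clutter that has both $\mathscr C_5^2$ and $\mathscr C_7^2$ as minors can be contracted to one with exactly $11$ elements whose circulant minors are precisely $\mathscr C_3^1$, $\mathscr C_4^1$, $\mathscr C_5^2$, $\mathscr C_6^2$ and $\mathscr C_7^2$. Such clutters exist, and none has fewer than $11$ elements.

We now turn to the polyhedron. Let $W(y,z)$ be the $m\times m$ weighted adjacency matrix of $D(\mathscr C)$, in which the forward arc $b$ has weight $yz^{\deg(b)}$ and each backward arc has weight $z^{-1}$. We write $\chi^B$ for the incidence vector of $B$.

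**Theorem 1.5** *Let $\mathscr C$ be circular.*

*(a) The vertices of $P(\mathscr C)$ are exactly the vectors $\chi^B/p$ with $\mathscr C[B]\cong\mathscr C_s^p$ and $\gcd(s,p)=1$.*

*(b) For admissible $(s,p)$, the number of sets $B$ with $\mathscr C[B]\cong\mathscr C_s^p$ is $(-1)^{\gcd(s,p)}$ times the coefficient of $y^sz^{mp}$ in $\det(I-W(y,z))$.*

*(c) In time polynomial in $n$, one can compute $\Sigma(\mathscr C)$ and the numbers of integral and fractional vertices of $P(\mathscr C)$. In particular, one can decide whether $\mathscr C$ is ideal.*

Part (a) is a direct extension of the description in [3]. For circulant clutters, the determinant in (b) is a three-line circulant determinant, of the kind studied by Loehr, Warrington and Wilf [13].

The last result extends proposition 1.14 of [1], and shows that the strict inequality proved there for circulant clutters can fail for circular ones.

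**Corollary 1.6** *Let $\mathscr C$ be circular.*

*(a) For each $p$, the integers $s$ with $(s,p)\in\Sigma(\mathscr C)$ are consecutive. In particular, so are the support sizes of the 0-1 vertices of $P(\mathscr C)$.*

*(b) The support of a 0-1 vertex is never larger than that of a fractional vertex. Equality occurs for some circular clutters.*

Our proofs use the Newton polygon and the height functions of the dimer model on the torus [11]. For the special graphs called consistent or minimal, the matchings at the corners of this polygon are well understood, and the number of faces is twice its area [5,7,8]. For those graphs, Gulotta [8] and Ishii and Ueda [10] also showed how to shrink the polygon by deleting edges. These facts are the model for theorem 1.3. The graphs of circular clutters need not be consistent, so section 2 proves what we need without that hypothesis. Sections 3 to 5 prove the results above.

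## 2 Perfect matchings on the torus

In this section $H$ is a finite bipartite graph, possibly with parallel edges, embedded in $\mathbb R^2/\mathbb Z^2$ so that every face is a disc. We direct all edges from one colour class to the other. We assume that $H$ has a perfect matching, and fix one, $M_0$.

Call $w\in\mathbb R^{E(H)}$ *normalized* if its entries on the edges at each node add up to $1$. Then $w-\chi^{M_0}$ is a circulation. Its homology class $[w]\in\mathbb R^2$ is called the *class* of $w$. Let $\Delta(H)$ be the convex hull of the classes of the perfect matchings. By Birkhoff's theorem, $\Delta(H)$ is the set of classes of nonnegative normalized vectors.

The dual digraph $H^*$ has a node in each face of $H$, and an arc $e^*$ crossing each edge $e$ from right to left. Denote the tail and head of $e^*$ by $e^-$ and $e^+$. The arcs dual to the edges at one node of $H$ form a closed directed walk. Since $H^*$ is connected, it is therefore strongly connected.

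We use three standard facts about the homology of the torus.

- Every $c\in\mathbb R^2$ is the class of a normalized vector, which can be taken integral if $c\in\mathbb Z^2$.
- The normalized vectors with the same class as $w$ are those of the form $w_e+\pi(e^+)-\pi(e^-)$, where $\pi$ is a real function on the nodes of $H^*$.
- If $\gamma$ is a closed directed walk in $H^*$, with homology class $[\gamma]$, then the sum of $w$ over the edges crossed by $\gamma$ equals $a_\gamma([w])$, where
$$a_\gamma(c)=\chi^{M_0}(\gamma)+\det(c,[\gamma]).$$
Here $\chi^{M_0}(\gamma)$ counts the crossings of $\gamma$ with $M_0$.

It is known that every lattice point of $\Delta(H)$ is the class of a perfect matching (see [9]). We need the following form of this fact.

**Lemma 2.1** *(i) A nonnegative normalized vector of class $c\in\mathbb Z^2$ is a convex combination of incidence vectors of perfect matchings of class $c$.*

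*(ii) $\Delta(H)=\{c: a_\gamma(c)\ge0\text{ for every directed cycle }\gamma\text{ of }H^*\}$.*

**Proof.** (i) Write $w_e=w^0_e+\pi(e^+)-\pi(e^-)$, where $w^0$ is an integral normalized vector of class $c$. For $0\le\theta<1$, put

$$w^\theta_e=w^0_e+\lfloor\pi(e^+)+\theta\rfloor-\lfloor\pi(e^-)+\theta\rfloor .$$

This vector is integral, nonnegative, normalized and of class $c$. Hence it is the incidence vector of a perfect matching of class $c$. Its mean over $\theta$ is $w$.

(ii) Use a normalized vector of class $c$ as arc lengths in $H^*$. A potential $\pi$ that makes all lengths nonnegative exists exactly when no directed cycle has negative length. ∎

For the rest of this section, assume that $\Delta(H)$ has nonempty interior. We call its extreme points *corners*. The next proof adapts a familiar noncrossing argument for shortest paths in planar graphs; compare [12].

**Lemma 2.2** *One can choose a perfect matching $M_c$ of class $c$ for each corner $c$ so that the following hold.*

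*(i) For each edge $e$, the corners $c$ with $e\in M_c$ are cyclically consecutive.*

*(ii) Let $c_1,c_2,c_3$ be corners in counterclockwise order, and let $e_i$ be the edge of $M_{c_i}$ at a node $\nu$. If $e_1,e_2,e_3$ are distinct, they are in counterclockwise order around $\nu$.*

**Proof.** *Choice of the matchings.* Fix a corner $c$. By lemma 2.1(ii), the two sides at $c$ lie on lines $a_{\gamma'}=0$ and $a_{\gamma''}=0$, for directed cycles $\gamma'$ and $\gamma''$. Their homology classes are linearly independent, so the cycles have a common node $\varphi_c$.

Concatenate them at $\varphi_c$ to obtain a closed walk $\gamma_c$, and put $\eta_c=[\gamma_c]$. The function $a_{\gamma_c}=a_{\gamma'}+a_{\gamma''}$ vanishes at $c$ and is positive elsewhere on $\Delta(H)$. Thus $c$ is the only minimizer of $\det(\,\cdot\,,\eta_c)$ on $\Delta(H)$. It follows that the vectors $\eta_c$ have distinct directions, in the same counterclockwise order as the corners.

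Take any perfect matching $M$ of class $c$. Let $\delta(\varphi)$ be the distance from $\varphi$ to $\varphi_c$ in $H^*$, with arc lengths $\chi^M$. The vector

$$\chi^M_e+\delta(e^+)-\delta(e^-)$$

is integral, nonnegative, normalized and of class $c$. Let $M_c$ be the corresponding perfect matching. Shortest paths to $\varphi_c$ cross no edge of $M_c$. Neither does $\gamma_c$, because $a_{\gamma_c}(c)=0$.

*Rays.* Lift $H$, $H^*$ and the matchings to the plane. From any lifted node of $H^*$, follow the lift of a shortest path to $\varphi_c$, and then follow the lift of $\gamma_c$ forever. Call this walk a *$c$-ray*. It crosses no edge of $M_c$. It goes to infinity, staying within bounded distance of a half-line with direction $\eta_c$.

For corners $c$ and $c'$, the vector $\chi^{M_{c'}}-\chi^{M_c}$ sums to zero around each face of the lifted dual. Hence there is a function $g$ on the lifted dual nodes with

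$$g(e^+)-g(e^-)=\chi^{M_{c'}}_e-\chi^{M_c}_e .$$

This function is nondecreasing along $c$-rays and nonincreasing along $c'$-rays. Consequently:

$$\text{if }g(\varphi)>g(\varphi'),\text{ a }c\text{-ray from }\varphi\text{ and a }c'\text{-ray from }\varphi'\text{ are disjoint.}\tag{3}$$

*Proof of (i).* Suppose that (i) fails for $e$. Then there are corners $c_1,c_2,c_3,c_4$ in cyclic order such that $e$ belongs to $M_{c_1}$ and $M_{c_3}$, but not to $M_{c_2}$ or $M_{c_4}$. Fix a lift of $e$. Take a $c_1$-ray and a $c_3$-ray from $e^-$, and a $c_2$-ray and a $c_4$-ray from $e^+$. By (3), each of the first two is disjoint from each of the last two.

Stop the rays when they first reach a large circle. Their endpoints lie on the circle in the cyclic order of the directions $\eta_{c_i}$. We obtain two disjoint curves in a disc whose endpoints alternate on its boundary, which is impossible.

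*Proof of (ii).* Fix a lift of $\nu$. For $i\ne j$, the directed dual walk around $\nu$ from $e_i^-$ to $e_j^-$ crosses one edge of $M_{c_i}$ and no edge of $M_{c_j}$. So the function $g$ for the pair $(c_i,c_j)$ satisfies $g(e_i^-)>g(e_j^-)$. Choose a $c_i$-ray from $e_i^-$ for $i=1,2,3$. By (3), these rays are pairwise disjoint.

Inside the dual face containing $\nu$, join $\nu$ to $e_i^-$ by a curve running alongside $e_i$ and $e_i^*$. Continue along the ray up to a large circle, and erase loops. This gives three simple curves that meet only at $\nu$. Their cyclic order at $\nu$ equals their cyclic order on the circle. The former is the order of the edges $e_i$, and the latter is the order of the corners $c_i$. ∎

**Lemma 2.3** *Choose the matchings as in lemma 2.2. For distinct corners $c,c',c''$, the set $F=M_c\setminus(M_{c'}\cup M_{c''})$ is nonempty. If $M_{c'}\cap M_{c''}\subseteq M_c$, then*

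$$|F|=|\det(c'-c,\ c''-c)|.$$

**Proof.** We may assume that $c,c',c''$ are in counterclockwise order. Shrink each edge of $M_c$ to a point of the torus. The edges of $M_{c'}\setminus M_c$ then form a family $\Gamma'$ of disjoint directed cycles, with total homology class $c'-c$. Likewise, $M_{c''}\setminus M_c$ gives a family $\Gamma''$ with class $c''-c$.

The nodes common to $\Gamma'$ and $\Gamma''$ are the shrunken edges of $F$. The algebraic intersection number of the two families is $\det(c'-c,c''-c)$, which is nonzero. Hence $F\neq\emptyset$.

Suppose now that $M_{c'}\cap M_{c''}\subseteq M_c$, so that $\Gamma'$ and $\Gamma''$ have no common arc. At each end of an edge of $F$, the three matchings use distinct edges. Apply lemma 2.2(ii) at both ends. After shrinking, the counterclockwise order at the resulting node is: outgoing arc of $\Gamma'$, outgoing arc of $\Gamma''$, incoming arc of $\Gamma'$, incoming arc of $\Gamma''$. So every common node is a transversal crossing, and all these crossings have the same sign. The formula follows. ∎

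## 3 Contractions and disjoint cycles

Let $\mathscr C$ be circular. We define a bipartite graph $H_V$ with nodes $R_i$ and $L_i$, $i\in\mathbb Z_m$, and edges

$$u_i=R_iL_{i-1},\qquad v_i=R_iL_i,\qquad b=R_{\rho(b)}L_{\lambda(b)}\quad(b\in V).$$

All edges are directed from $R$ to $L$. For $X\subseteq V$, let $H_X$ be obtained by deleting the edges in $V\setminus X$. We take $M_0=\{v_i:i\in\mathbb Z_m\}$. Shrinking the edges of $M_0$ in $H_V$ gives $D(\mathscr C)$.

To embed these graphs in the torus, put $R_i$ at $(0,i/m)$ and $L_i$ at $(0,(i+\frac12)/m)$. The edges $u_i$ and $v_i$ form a vertical circle. Draw $b$ as the segment

$$\text{from}\quad\big(0,\rho(b)/m\big)\quad\text{to}\quad\big(1,(\lambda(b)+\tfrac12)/m\big).$$

These segments do not cross, because $\rho$ and $\lambda$ are nondecreasing. Coinciding segments are drawn side by side. If $X\ne\emptyset$, the edges in $X$ cut the annulus complementary to the vertical circle into discs. So $H_X$ is embedded as required in section 2.

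**Lemma 3.1** *The perfect matchings $M$ of $H_X$ correspond bijectively to the pairs $(B,p)$ with $B\subseteq X$ and $p\in\mathbb Z$ that satisfy (1). Under this correspondence, $B=M\cap X$ and the class of $M$ is $(|B|,p)$.*

**Proof.** Fix $B\subseteq X$ and write $\beta=\beta_B$. A vector $w$ that equals $\chi^B$ on $X$ is normalized exactly when, for all $i$,

$$w(u_i)+w(v_i)+\beta((r_i,r_{i+1}])=1,\qquad w(u_{i+1})+w(v_i)+\beta([l_i,l_{i+1}))=1.$$

These are the conditions at $R_i$ and $L_i$. We also have

$$\beta([l_i,r_{i+1}])=\beta(A_i)+\beta((r_i,r_{i+1}])=\beta([l_i,l_{i+1}))+\beta(A_{i+1}).$$

Subtracting the two conditions therefore shows that $\beta(A_i)-w(u_i)$ does not depend on $i$. It follows that $w$ is normalized if and only if there is a number $p$ such that, for all $i$,

$$w(u_i)=\beta(A_i)-p,\qquad w(v_i)=p+1-\beta([l_i,r_{i+1}]).$$

This vector is integral and nonnegative exactly when $p\in\mathbb Z$ and (1) holds. This proves the bijection.

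Relative to the displacement vector of an edge $v_i$, the edge $u_i$ has displacement $(0,-1/m)$ and the edge $b$ has displacement $(1,\deg(b)/m)$. Since $\sum_{b\in B}\deg(b)=\sum_{i=1}^m\beta(A_i)$, the class of $M$ is

$$\Big(|B|,\ \frac1m\Big(\sum_{b\in B}\deg(b)-\sum_{i=1}^m w(u_i)\Big)\Big)=(|B|,p).\qquad∎$$

**Proof of theorem 1.2.** List the integers with residues in $B$ in increasing order as $(b_j)_{j\in\mathbb Z}$.

(b) ⇒ (a). Every $A_i$ contains at least $p$ consecutive terms of this sequence. Given $j$, put $i=\lambda(b_j)$. The interval $[b_j,r_{i+1}]$ lies in $[l_i,r_{i+1}]$, so it contains at most $p+1$ terms. The interval $A_{i+1}\subseteq(b_j,r_{i+1}]$ contains at least $p$ terms. Hence the terms in $A_{i+1}$ are exactly $b_{j+1},\dots,b_{j+p}$. The members of $\mathscr C[B]$ are therefore the cyclic intervals of size $p$ in $B$.

(a) ⇒ (b). The $s$ members of $\mathscr C[B]$ are cyclic intervals of size $p$ in $B$, so all such intervals occur. The first inequality in (1) follows from the definition of contraction. Suppose that $[l_i,r_{i+1}]$ contains $p+2$ terms $b_j,\dots,b_{j+p+1}$. Some $A_h$ contains exactly the terms $b_{j+1},\dots,b_{j+p}$. Then

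$$l_i\le b_j<l_h\qquad\text{and}\qquad r_h<b_{j+p+1}\le r_{i+1}.$$

This gives $i<h<i+1$, a contradiction.

(b) ⇔ (c). The map $M\mapsto M\setminus M_0$ is a bijection from the perfect matchings of $H_V$ to the families of disjoint directed cycles of $D(\mathscr C)$. By the last display in the proof of lemma 3.1, a matching of class $(s,p)$ corresponds to a family with $s$ forward arcs and total length $mp$. Lemma 3.1 now gives both the equivalence and the uniqueness.

It remains to count the cycles. A cycle with no forward arc visits every node, so it cannot belong to a family with $s\ge1$. Thus the homology class of each cycle in the family has positive first coordinate. Disjoint simple closed curves on the torus with nonzero classes have the same primitive class, up to sign. Here the signs agree and the classes add up to $(s,p)$. So there are $d=\gcd(s,p)$ cycles, each of class $(s/d,p/d)$. ∎

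## 4 Arithmetic relations between minors

For $B\subseteq X$ we have $(\mathscr C[X])[B]=\mathscr C[B]$. Hence theorem 1.2 and lemmas 3.1 and 2.1(i) give, for every nonempty $X\subseteq V$,

$$\Sigma(\mathscr C[X])=\{\text{admissible pairs in }\Delta(H_X)\}.\tag{4}$$

The polygon $\Delta(H_X)$ lies in the half-plane $s\ge0$. There are just two perfect matchings with $s=0$. One consists of all the $v_i$ and has class $(0,0)$. The other consists of all the $u_i$ and has class $(0,-1)$.

**Proof of theorem 1.3.** Since $S\neq\emptyset$, the set $X$ is nonempty. Put $\Delta=\Delta(H_X)$. By (4) we have $\Pi(S)\subseteq\Delta$, so $\Delta$ has nonempty interior. Its corners can be listed in cyclic order as

$$c_0=(0,0),\ c_1,\ \dots,\ c_{t-1},\ c_t=(0,-1),\qquad t\ge2.$$

Let $M_0,\dots,M_t$ be the matchings given by lemma 2.2. Necessarily $M_0$ consists of all the $v_i$, as before, and $M_t$ consists of all the $u_i$.

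*Step 1: $\Delta=\Pi(S)$.* Otherwise some corner $c_j$ lies outside $\Pi(S)$, and then $0<j<t$. By lemma 2.3, there is an edge

$$e\in M_j\setminus(M_{j-1}\cup M_{j+1}).$$

By lemma 2.2(i), it belongs to no $M_i$ with $i\ne j$. In particular $e\notin M_0\cup M_t$, so $e\in X$.

Let $c\in S$, and write it as a convex combination $c=\sum_i\mu_ic_i$. Since $c\ne c_j$, we have $\mu_j<1$. The nonnegative normalized vector $w=\sum_i\mu_i\chi^{M_i}$ has class $c$ and satisfies $w_e=\mu_j<1$. By lemma 2.1(i), some perfect matching of class $c$ avoids $e$.

This holds for every $c\in S$. Lemma 3.1 and theorem 1.2 then give $S\subseteq\Sigma(\mathscr C[X\setminus\{e\}])$, contrary to the minimality of $X$. So $\Delta=\Pi(S)$, and (4) gives $\Sigma(\mathscr C[X])=\overline S$.

*Step 2: every element of $X$ belongs to some $M_j$.* Let $Y=X\cap\bigcup_jM_j$. This set is nonempty, and $H_Y$ contains all the $M_j$. Hence $\Delta(H_Y)=\Delta$. By (4) and minimality, $Y=X$.

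*Step 3: counting $X$.* For $1\le j\le t-1$, put

$$F_j=M_j\setminus(M_{j+1}\cup M_0).$$

Let $b\in X$. By step 2 and lemma 2.2(i), the indices $j$ with $b\in M_j$ form a nonempty interval in $\{1,\dots,t-1\}$. So $b$ belongs to exactly one $F_j$.

For an edge $u_i$, these indices form a cyclic interval that contains $t$ but not $0$. Thus $u_i\in M_j$ implies $u_i\in M_{j+1}$, and $u_i$ belongs to no $F_j$. No $v_i$ belongs to any $F_j$, since $v_i\in M_0$. Therefore the sets $F_j$ partition $X$.

For an edge $v_i$, the indices form a cyclic interval that contains $0$ but not $t$. Thus $v_i\in M_{j+1}$ implies $v_i\in M_j$. In other words, $M_{j+1}\cap M_0\subseteq M_j$. By lemma 2.3, $|F_j|$ is twice the area of the triangle with corners $c_0,c_j,c_{j+1}$. These triangles triangulate $\Delta$, so

$$|X|=\sum_{j=1}^{t-1}|F_j|=2\operatorname{area}\Delta=2\operatorname{area}\Pi(S).\qquad∎$$

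**Proof of theorem 1.4.** (a) Suppose that $\mathscr C[B]\cong\mathscr C_s^p$ and $\mathscr C[B']\cong\mathscr C_{s'}^{p'}$. Define $f(b)=r_{\lambda(b)+1}$ for $b\in\mathbb Z$. With $i=\lambda(b)$, we have

$$A_{i+1}\subseteq(b,f(b)]\subseteq[l_i,r_{i+1}].$$

So (1) gives $\beta_B((b,f(b)])\ge p$ and $\beta_{B'}((b,f(b)])\le p'+1$.

Let $T=f^q(0)$, where $f^q$ is the $q$-th iterate. The interval $(0,T]$ is a disjoint union of $q$ intervals of the form $(b,f(b)]$. Hence

$$qp\le s\Big(\frac Tn+1\Big),\qquad s'\Big(\frac Tn-1\Big)\le q(p'+1).$$

Thus $p/s\le(p'+1)/s'+2/q$ for every $q\ge1$, which proves (2).

Conversely, assume (2). Let $\alpha$ be the largest value of $p/s$ on $S$, so that $0<\alpha\le1$. Write $\alpha=k/h$, where $k$ and $h$ are positive integers and $h\ge s$ for all $(s,p)\in S$. Let $\mathscr C$ be the circular clutter on $V=\mathbb Z_{2h}$ with

$$A_i=[2i,\ 2i+2k-2].$$

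The interval $A_i$ contains $k$ even and $k-1$ odd integers. The interval $[l_i,r_{i+1}]$ contains $k+1$ even and $k$ odd integers. So the even residues satisfy (1) with $p=k$, and the odd residues satisfy it with $p=k-1$.

By lemma 3.1, $\Delta(H_V)$ contains $(h,k)$ and $(h,k-1)$, as well as $(0,0)$ and $(0,-1)$. It therefore contains the parallelogram

$$\{(s,p):\ 0\le s\le h,\ \ \alpha s-1\le p\le\alpha s\}.$$

By (2), this parallelogram contains $S$. Now (4) gives $S\subseteq\Sigma(\mathscr C)$.

(b) If $S=\Sigma(\mathscr C)$, then (2) holds by (a), and $S=\overline S$ by (4) and convexity.

For the converse, assume (2) and apply theorem 1.3 to the clutter constructed in (a). The resulting set $X$ meets every member of $\mathscr C$, since $\Sigma(\mathscr C[X])\ne\emptyset$. Hence $\mathscr C[X]$ is circular in the induced cyclic order. It has $2\operatorname{area}\Pi(S)$ elements, and $\Sigma(\mathscr C[X])=\overline S$. This proves (b), and shows that the stated size is attained in both parts.

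Finally, by theorem 1.3, every circular clutter with $S\subseteq\Sigma(\mathscr C)$ has at least $2\operatorname{area}\Pi(S)$ elements. ∎

## 5 Vertices of the set covering polyhedron

**Proof of theorem 1.5.** (a) Let $x\in P(\mathscr C)$ have support $B$, and put $s=|B|$. The clutter $\mathscr C[B]$ is circular. Its polyhedron is the face of $P(\mathscr C)$ on which the coordinates outside $B$ vanish. Thus $x$ is a vertex exactly when the inequalities of $s$ linearly independent members of $\mathscr C[B]$ are tight at $x$.

The members of $\mathscr C[B]$ have distinct left ends, so there are at most $s$ of them. Suppose there are exactly $s$, and identify $B$ with $\mathbb Z_s$. The lifted left ends then run through all integers in increasing order, and so do the right ends. Hence all members have the same size $p$, and $\mathscr C[B]\cong\mathscr C_s^p$.

The incidence matrix of $\mathscr C_s^p$ has eigenvalues $1+\omega+\dots+\omega^{p-1}$, where $\omega^s=1$. It is therefore nonsingular exactly when $\gcd(s,p)=1$. In that case the only point of the face at which all $s$ inequalities are tight is $\chi^B/p$. This proves both directions.

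(b) The permutation expansion of the determinant gives

$$\det(I-W)=\sum_\Gamma(-1)^{|\Gamma|}\,y^{s(\Gamma)}z^{\ell(\Gamma)}.$$

The sum runs over the families $\Gamma$ of disjoint directed cycles of $D(\mathscr C)$. Here $|\Gamma|$ is the number of cycles, $s(\Gamma)$ is the number of forward arcs, and $\ell(\Gamma)$ is the total length. By theorem 1.2, the families contributing to $y^sz^{mp}$ correspond bijectively to the sets $B$ in question. Each of them has $\gcd(s,p)$ cycles, so there is no cancellation.

(c) The polynomial $z^m\det(I-W)=\det(zI-zW)$ has degree at most $m$ in $y$ and at most $m(m+1)$ in $z$. Since $m\le n$, it can be computed in polynomial time by evaluating integer determinants and interpolating. Now apply (a) and (b). The clutter is ideal exactly when there are no fractional vertices. ∎

**Proof of corollary 1.6.** Part (a) follows from (4) and convexity. By theorem 1.5(a), the 0-1 vertices correspond to $p=1$.

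For (b), a 0-1 vertex and a fractional vertex give pairs $(s,1)$ and $(s',p')$ in $\Sigma(\mathscr C)$, where $s$ and $s'$ are the support sizes and $p'\ge2$. Condition (2) gives $p'/s'\le2/s$, so $s\le s'$.

The set $\{(3,1),(3,2)\}$ satisfies (2). By theorems 1.4(a) and 1.5(a), some circular clutter therefore has a 0-1 vertex and a fractional vertex that both have support of size $3$. ∎
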